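\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{\LARGE \bf Asymptotically Rate-Preserving Projection for Objectives Regular Only on the Feasible Set: Randomization Is Necessary, and Two Gradients per Step Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether projected first-order algorithms can keep the best unconstrained linear rate when the objective is $m$-strongly convex and $L$-smooth only on the feasible set, and can be evaluated only there. The set is closed and convex with nonempty interior, rates are worst case over all dimensions, and $\kappa=L/m$. For $\kappa\ge2$ we give a randomized algorithm with mean-square rate $1-1/(\sqrt\kappa+1)$. Each step uses one projection and two simultaneous gradient evaluations. No algorithm with a fixed number of evaluations per step improves on $1-1/\sqrt\kappa$, the rate of the unconstrained triple momentum method, so the leading term is optimal as $\kappa\to\infty$. We then prove that no deterministic algorithm with a fixed number of evaluations per step attains this leading term, even if it knows the feasible set. The loss we establish is a very small constant factor, but it persists as $\kappa\to\infty$. Both conclusions extend to every fixed feedback delay. The case of randomized algorithms with one evaluation per step remains open.
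\end{abstract}

\section{Introduction}
Viewing optimization algorithms as feedback systems has led to sharp convergence rates and to systematic design methods \cite{lessard,scherer,miller}. On the class $S(m,L)$ of $m$-strongly convex, $L$-smooth functions on $\R^d$, the triple momentum method has rate $1-1/\sqrt\kappa$, where $\kappa=L/m$ \cite{tmm}. This rate is optimal in high dimension \cite{droritaylor}.

Lessard, Recht and Packard conjectured that constraints can be added to such algorithms at no cost in rate \cite{lessard}. Li, Lestas and Nagahara \cite{li25} approached the conjecture by projecting in a norm given by an integral quadratic constraint (IQC) certificate. Li, Zhou, Shen and Nagahara \cite{li26}, whose paper is our starting point, extended that approach to delayed feedback. Without delay, Upadhyaya, Berg Thomsen, Dieuleveut and Taylor \cite{proxitem} obtained a proximal method with rate exactly $1-1/\sqrt\kappa$.

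However, all these works assume that the objective is regular on the whole space. A main reason for projecting the point at which the gradient is taken, as in \cite{li25,li26}, is that the objective may be undefined or badly conditioned outside the feasible set. The distinction affects the analysis. The certificates for the optimal rate rest on the inequality
\begin{align}\label{eq:global}
f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2L}
\end{align}
for smooth convex functions, and Drori \cite{drori} showed that \eqref{eq:global} can fail on a half-plane. He asked whether the oracle complexity changes as a result. Classical accelerated methods do not need \eqref{eq:global}, but their guarantee is $1-\rho\approx1/(2\sqrt\kappa)$ \cite{nesterov}. The analysis in \cite{ushiyama} also avoids \eqref{eq:global}, and gives $1-\rho\approx1/\sqrt{2\kappa}$.

This paper treats objectives that are regular, and available, only on a closed convex set with nonempty interior. An algorithm may evaluate the objective at $n$ points per step and receives the answers $r$ steps later. Rates must hold in every dimension. The unconstrained benchmark is $(1-1/\sqrt\kappa)^{1/r}$, obtained by running the triple momentum method once every $r$ steps. We make three contributions.
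\begin{enumerate}
\item For $n\ge2$ and $\kappa\ge2$, we construct a randomized projected algorithm with mean-square rate $(1-1/(\sqrt\kappa+1))^{1/r}$. No algorithm beats the benchmark, so the optimal randomized rate is $1-(1+o(1))/(r\sqrt\kappa)$ as $\kappa\to\infty$.
\item For every fixed $n$ and $r$, we prove that all deterministic algorithms have rate at least $1-(1-\epsilon_{n,r}+o(1))/(r\sqrt\kappa)$, where $\epsilon_{n,r}=28^{-4nr-6}$. The algorithm may be nonlinear, use function values, and know the feasible set completely.
\item We show that the deterministic loss in the leading constant tends to zero as $n$ or $r$ grows.
\end{enumerate}
Thus, in this setting and for $n\ge2$, the unconstrained rate can be preserved to leading order if and only if randomization is allowed. Randomization is known to help for finite sums \cite{woodworth} and for nonsmooth nonconvex problems \cite{jordan}. We know of no earlier separation of this kind for high-dimensional smooth convex minimization with an exact gradient oracle. The constant $\epsilon_{n,r}$ is not optimized, and we do not determine the optimal deterministic rate.

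Several ingredients come from earlier work. Feasibility through averages of projected points is used in \cite{auslender}, and gradient extrapolation in \cite{lan}. Sampling a gradient along a segment to account for a change in function value is used in \cite{zhang,cutkosky}. Our hard instances start from the smoothed maxima of \cite{guzman,droritaylor}, and Drori's example \cite{drori} is likewise glued from smooth pieces. Random rotations are standard in lower bounds \cite{woodworth,diakonikolas}, and lower bounds under delay appear in \cite{arjevani}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:example} evaluates the formulas on an example, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
The Euclidean inner product, norm and projection are written $\ip{\cdot}{\cdot}$, $\|\cdot\|$ and $\Pi_\Omega$. We write $F\simeq F'$ at $y$ if $F$ and $F'$ have the same value and the same gradient at $y$. A term of a maximum is \emph{active} at a point if it attains the maximum there. Derivatives of a function on a closed convex set are taken relative to that set.

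\subsection{Convex analysis}
Let $\Omega\subseteq\R^d$ be closed and convex with nonempty interior, and let $0<m<L$. The class $S_\Omega(m,L)$ consists of the $C^1$ functions $f:\Omega\to\R$ such that, for all $x,y\in\Omega$,
\begin{align*}
m\|x-y\|^2\le\ip{\nabla f(x)-\nabla f(y)}{x-y}\le L\|x-y\|^2 .
\end{align*}
The minimizer $y_*$ of $f$ on $\Omega$ satisfies
\begin{align}\label{eq:opt}
\ip{\nabla f(y_*)}{x-y_*}\ge0,\qquad x\in\Omega .
\end{align}
Put $\ell=L-m$ and $q(y)=\nabla f(y)-my$. Cocoercivity remains valid on $\Omega$ (see also \cite{perez}):
\begin{align}\label{eq:coco}
\|q(x)-q(y)\|^2\le\ell\ip{q(x)-q(y)}{x-y}.
\end{align}
Indeed, if $f$ is $C^2$, then $q(x)-q(y)=H(x-y)$ with $H$ symmetric and $0\preceq H\preceq\ell I$, so $H^2\preceq\ell H$. Mollification gives \eqref{eq:coco} for general $f$ at interior points, and continuity gives it on $\Omega$.

For a finite convex function $g$, let
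\[
\M g(y)=\min_p\big\{g(p)+\tfrac12\|y-p\|^2\big\}
\]
be its Moreau envelope, and let $\prox_g(y)$ be the minimizer. The envelope is convex, and its gradient $y-\prox_g(y)$ is $1$-Lipschitz. Moreover, $p=\prox_g(y)$ if and only if $y-p\in\partial g(p)$. Two further facts follow by comparing values in the definition.
\begin{itemize}
\item[(F1)] If $g'\ge g$ is convex and equals $g$ at $\prox_g(y)$, then $\M g'\simeq\M g$ at $y$, and the proximal points agree.
\item[(F2)] The map $\theta\mapsto g(\prox_{\theta g}(y))$ is nonincreasing for $\theta\ge0$.
\end{itemize}
We call a $C^1$ function on a convex set \emph{glued} if, at each point, its gradient equals that of a member of a fixed finite family of envelopes.

\begin{lemma}\label{lem:glue}
If $F$ is glued on $\Omega$, then $F+\frac m2\|\cdot\|^2$ belongs to $S_\Omega(m,m+1)$.
\end{lemma}
\begin{proof}
Fix $x,y\in\Omega$, and let $\chi(s)=\ip{\nabla F(y+s(x-y))}{x-y}$. Finitely many closed sets cover $[0,1]$, on each of which $\chi$ agrees with a function whose difference quotients lie in $[0,\|x-y\|^2]$. Every $s<1$ belongs to one of these sets that also contains a larger point. Starting from $0$, move repeatedly to the largest point of such a set. No set is used twice, so we reach $1$. Adding the increments gives $0\le\chi(1)-\chi(0)\le\|x-y\|^2$.
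\end{proof}

\subsection{Algorithms and rates}
An \emph{$(n,r)$-algorithm} is given $m$, $L$, $\Omega$ and $x_0\in\Omega$. At each time $k\ge0$ it queries at most $n$ points of $\Omega$, and for $k\ge1$ it announces an estimate $x_k$. The queries and the estimate may depend in any way on the values and gradients of $f$ at the points queried up to time $k-r$. A randomized algorithm is a measurable rule of this kind that may also use a random seed. The case $r=1$ has no delay, and $r$ corresponds to the relative degree in \cite{li26}.

The algorithm has \emph{rate} $\rho$ if
\[
\E\|x_k-y_*\|^2\le C\rho^{2k}\|x_0-y_*\|^2
\]
for all $k$, $d$, $\Omega$, $x_0$ and $f\in S_\Omega(m,L)$, with $C$ independent of all five. Let $\rho^{\rm ran}_{n,r}(\kappa)$ and $\rho^{\rm det}_{n,r}(\kappa)$ be the infima of the rates of randomized and deterministic algorithms. We normalize them as
\[
c^{\rm ran}_{n,r}=r\sqrt\kappa\,(1-\rho^{\rm ran}_{n,r}),\qquad
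c^{\rm det}_{n,r}=r\sqrt\kappa\,(1-\rho^{\rm det}_{n,r}).
\]
For the unconstrained benchmark, this quantity tends to $1$ as $\kappa\to\infty$.

\section{Projected Algorithm and Analysis}\label{sec:alg}
\subsection{A Projected Algorithm With One Random Query}
Set
\[
\rho=\frac{\sqrt\kappa}{\sqrt\kappa+1},\quad \lambda=\rho^{-2},\quad\beta=1-\rho^2,\quad\gamma=\frac{\ell\beta}4 .
\]
Let $s_1,s_2,\dots$ be independent with density $2s$ on $(0,1]$. Start from $x_k=z_k=y_k=x_0$ for $k\le0$ and $J_0=0$. For $k\ge1$, let
\begin{subequations}\label{eq:alg}
\begin{align}
u_k&=q(y_{k-1})+\rho^2J_{k-1},\label{eq:u}\\
x_k&=\Pi_\Omega\!\left(\frac{2\gamma(1+\lambda)x_{k-1}-\gamma x_{k-2}-u_k}{m+\gamma(1+2\lambda)}\right),\label{eq:x}\\
z_k&=\rho^2z_{k-1}+\beta x_k,\label{eq:z}\\
y_k&=z_k+\tfrac12(z_k-z_{k-1}),\label{eq:y}\\
v_k&=y_{k-1}+s_k(z_k-y_{k-1}),\label{eq:v}\\
J_k&=\frac{q(v_k)-q(y_{k-1})}{2s_k}.\label{eq:J}
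\end{align}
\end{subequations}
Step $k$ queries $y_k$ and $v_k$, and neither point depends on the answer at the other. Hence \eqref{eq:alg} is a $(2,1)$-algorithm.

If $\kappa\ge2$, then $\beta\le2/3$. In that case $y_k=z_{k-1}+\frac32\beta(x_k-z_{k-1})$ is a convex combination, as are $z_k$ and $v_k$, so all these points lie in $\Omega$.

\subsection{Rate-preserving Convergence}
Write $\bar x_k=x_k-y_*$, $\bar z_k=z_k-y_*$, and $w_k=q(y_k)-q(y_*)$. Let $\varphi$ be the function on $\Omega$ with $\nabla\varphi=q-q(y_*)$ and $\varphi(y_*)=0$. It is convex, and $0\le\varphi(y)\le\frac\ell2\|y-y_*\|^2$. Let $\mathsf S$ be the shift, $(\mathsf Sx)_k=x_{k-1}$. The next inequality takes the place of the IQC.

\begin{lemma}\label{lem:iqc}
Let $\kappa\ge2$. Let $x_k\in\Omega$, $k\ge1$, be any bounded random vectors such that $x_k$ is determined by $s_1,\dots,s_{k-1}$. Define the other sequences by \eqref{eq:z}--\eqref{eq:J}. Then, for $k\ge1$,
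\begin{multline}\label{eq:iqc}
\E[\varphi(z_k)-\rho^2\varphi(z_{k-1})]\le\beta\,\E\ip{w_{k-1}}{\bar x_k}\\
+\beta\,\E\ip{J_k}{\bar x_{k+1}}+\tfrac\ell8\,\E\|((1-\mathsf S)^3\bar z)_{k+1}\|^2 .
\end{multline}
\end{lemma}
\begin{proof}
Let $e=z_k-y_{k-1}$. Write $T_v(x)=\varphi(v)+\ip{\nabla\varphi(v)}{x-v}$ and $T=T_{y_{k-1}}$. The mean of $J_k$ given $s_1,\dots,s_{k-1}$ is
\[
\hat J=\int_0^1\big(q(y_{k-1}+se)-q(y_{k-1})\big)\,ds .
\]
We use three facts:
\begin{align}
\varphi(z_k)&\le T(z_k)+\ip{\hat J}{e},\label{eq:a}\\
T(y_*)&\le\ip{\hat J}{\bar z_k},\label{eq:b}\\
2\|J_k\|^2&\le\ell\ip{J_k}{e}.\label{eq:c}
\end{align}
The fundamental theorem of calculus gives \eqref{eq:a} with equality. Inequality \eqref{eq:c} is \eqref{eq:coco} at $v_k$ and $y_{k-1}$. For \eqref{eq:b}, take any $v$ on the segment from $y_{k-1}$ to $z_k$. Convexity along the segment gives $T(z_k)\le T_v(z_k)$, and $T_v(y_*)\le\varphi(y_*)=0$. Hence
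\[
T(y_*)+\ip{w_{k-1}}{\bar z_k}=T(z_k)\le\ip{\nabla\varphi(v)}{\bar z_k},
\]
and \eqref{eq:b} follows by averaging over $v$.

Since $T$ is affine and $T\le\varphi$, \eqref{eq:z} gives
\[
T(z_k)\le\rho^2\varphi(z_{k-1})+\beta\ip{w_{k-1}}{\bar x_k}+\beta T(y_*).
\]
Together with \eqref{eq:a} and \eqref{eq:b}, this bounds the left side of \eqref{eq:iqc} by
\[
\beta\,\E\ip{w_{k-1}}{\bar x_k}+\E\ip{J_k}{e+\beta\bar z_k}.
\]
Put $e'=z_{k+1}-z_k$, so that $\beta\bar z_k=\beta\bar x_{k+1}-e'$. By \eqref{eq:c},
\[
\ip{J_k}{e-e'}\le\ip{J_k}{2e-e'}-\tfrac2\ell\|J_k\|^2\le\tfrac\ell8\|e'-2e\|^2 .
\]
Finally, $e'-2e=z_{k+1}-3z_k+3z_{k-1}-z_{k-2}$ by \eqref{eq:y}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge2$, $f\in S_\Omega(m,L)$ and $x_0\in\Omega$. With $\rho=1-1/(\sqrt\kappa+1)$, Algorithm~\eqref{eq:alg} satisfies
\[
\sum_{k\ge1}\rho^{-2k}\,\E\|x_k-y_*\|^2\le6\kappa^{5/2}\|x_0-y_*\|^2 .
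\]
In particular it has rate $\rho$, and $\rho^{-k}\|x_k-y_*\|\to0$ almost surely.
\end{theorem}
\begin{proof}
Let $\mathsf D=(1+2\lambda)-2(1+\lambda)\mathsf S+\mathsf S^2$, which annihilates constant sequences. The projection \eqref{eq:x} gives $\ip{u_k+mx_k+\gamma(\mathsf Dx)_k}{\bar x_k}\le0$. Subtracting \eqref{eq:opt}, we obtain
\begin{align}\label{eq:vi}
\ip{w_{k-1}+\rho^2J_{k-1}+\gamma(\mathsf D\bar x)_k}{\bar x_k}\le-m\|\bar x_k\|^2 .
\end{align}

Fix $N$. Replace $x_k$ by $y_*$ for all $k>N$, and continue the other sequences by \eqref{eq:z}--\eqref{eq:J}. All iterates are bounded, because $\|J_k\|\le\frac\ell2\|z_k-y_{k-1}\|$. Thus Lemma~\ref{lem:iqc} applies. Inequality \eqref{eq:vi} still holds for every $k\ge1$, and $\bar z_k=O(\rho^{2k})$.

On two-sided sequences use the inner product $\ip{a}{b}_\lambda=\sum_{k\in\mathbb Z}\lambda^k\E\ip{a_k}{b_k}$. Both $\bar x$ and $\bar z$ have finite norm, and $\ip{\mathsf Sa}{\mathsf Sb}_\lambda=\lambda\ip{a}{b}_\lambda$. Expanding the squares shows that $\rho\|(1-\mathsf S)a\|_\lambda=\|(1-\rho^2\mathsf S)a\|_\lambda$. Since $(1-\rho^2\mathsf S)\bar z=\beta\bar x$, a second expansion gives
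\begin{align}
\rho^2\|(1-\mathsf S)^3\bar z\|_\lambda^2&=\beta^2\|(1-\mathsf S)^2\bar x\|_\lambda^2\nonumber\\
&=\beta^2\big[(\lambda^2-1)\|\bar x\|_\lambda^2+2\ip{\mathsf D\bar x}{\bar x}_\lambda\big].\label{eq:id}
\end{align}

Set $m_0=\gamma(\lambda^2-1)/2$ and $\Sigma=\sum_{k=1}^N\lambda^k\E\|\bar x_k\|^2$. Multiply \eqref{eq:iqc} by $\lambda^k$ and sum over $k\ge1$. The left side telescopes to $-\varphi(x_0)$. On the right, use $J_0=0$, identity \eqref{eq:id}, the fact that $(\mathsf D\bar x)_k=0$ for $k\le0$, and then \eqref{eq:vi}. The result is
\[
-\varphi(x_0)\le-\beta m\Sigma+\beta m_0\|\bar x\|_\lambda^2 .
\]
As $\|\bar x\|_\lambda^2=\Sigma+\|\bar x_0\|^2/\beta$, we conclude that
\[
\beta(m-m_0)\Sigma\le(\tfrac\ell2+m_0)\|\bar x_0\|^2 .
\]
With $\alpha=\kappa^{-1/2}$ we have $\lambda=(1+\alpha)^2$, and
\begin{align*}
\frac{m_0}m&=\frac{(2+\alpha)^2(2+2\alpha+\alpha^2)(1-\alpha)}{8(1+\alpha)}\\
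&=1-\frac{2\alpha^2+8\alpha^3+5\alpha^4+\alpha^5}{8(1+\alpha)}\le1-\frac1{4\kappa}.
\end{align*}
Also $\beta\ge3\alpha/4$ and $\ell/2+m_0\le L$. Hence $\Sigma\le\frac{16}3\kappa^{5/2}\|\bar x_0\|^2$ for every $N$. A nonnegative series with finite mean converges almost surely, which gives the last claim.
\end{proof}

The random query can be replaced by a grid, at a cost.

\begin{corollary}\label{cor:grid}
Let $\kappa\ge2$, $n\ge2$ and $\kappa'=1+(\kappa-1)\frac n{n-1}$. There is a deterministic $(n,1)$-algorithm with rate $1-1/(\sqrt{\kappa'}+1)$.
\end{corollary}
\begin{proof}
Compute the parameters from $\kappa'$ and $\ell'=\ell n/(n-1)$. Let $J_k$ be the average of $q(y_{k-1}+se)-q(y_{k-1})$ over $s=i/(n-1)$, $1\le i\le n-1$, and put $\hat J=J_k$. Then \eqref{eq:a} holds, because a right Riemann sum overestimates the integral of a nondecreasing function. The proof of \eqref{eq:b} is unchanged. The grid has mean $n/(2n-2)$, so \eqref{eq:coco} and the Cauchy--Schwarz inequality give \eqref{eq:c} with $\ell'$ in place of $\ell$. The rest of the argument applies as before.
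\end{proof}

\section{Lower Bounds}\label{sec:lower}
Throughout this section we scale $f$ so that $L-m=1$, and we set $\mu=1/\kappa$ and $x_0=0$. We may assume that estimates lie in $\Omega$, since projecting them does not increase the error.

Group time into \emph{rounds} of $r$ consecutive steps. The queries of a round depend only on answers from earlier rounds. It therefore suffices to study algorithms that make $nr$ queries per round and receive the answers before the next round.

Both constructions end with the following lemma, which places part of the minimizer in an unexplored direction.

\begin{lemma}\label{lem:last}
Let $h$ be finite and convex, let $A$ be affine with gradient $-\mu Z$, and let $c>0$ satisfy
\begin{align}\label{eq:inv}
h(Z)\le A(Z)-c,\qquad\mu\|Z\|^2+c\le\mu .
\end{align}
Let $e\perp Z$ be a unit vector along which $h$ is constant. Put $R=\sqrt{c/\mu}$, $P=Z+Re$, $y_*=(1-\mu)P$, and
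\[
\hat h=\max\{h,\;A-\mu R\ip{e}{\cdot}\}.
\]
Then $\prox_{\hat h}(y_*)=P$, the gradient of $\M\hat h+\frac m2\|\cdot\|^2$ vanishes at $y_*$, and $\|y_*\|\le1-\mu$.
\end{lemma}
\begin{proof}
At $P$ the second term of $\hat h$ equals $A(Z)-c$, so it is active. Hence $y_*-P=-\mu P\in\partial\hat h(P)$. The gradient in question is $-\mu P+m(1-\mu)P=0$. Finally, $\|P\|\le1$ by \eqref{eq:inv}.
\end{proof}

\subsection{A Bound for All Algorithms}
The next result combines a chain of the type used in \cite{droritaylor} with a random rotation. We include the proof because we need the sharp constant for randomized algorithms.

\begin{theorem}\label{thm:all}
For all $n,r\ge1$ and $\kappa>1$, we have $\rho^{\rm ran}_{n,r}(\kappa)\ge(1-1/\sqrt\kappa)^{1/r}$.
\end{theorem}
\begin{proof}
Fix $0<\rho<1-\sqrt\mu$ and a number $N$ of rounds. Let $\Omega$ be the unit ball of $\R^d$. Let $e_1,\dots,e_{N+1}$ be a uniformly random orthonormal family, and write $p^{(i)}=\ip{e_i}{p}$. Put $c_i=\mu\rho^{2i-2}$, $a_i=(\sqrt\mu\,c_i)^{1/2}$, $b_i=c_i/a_i$, $A_1=0$, and
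\begin{align*}
H_i(p)&=A_i(p)-a_ip^{(i)},\\
A_{i+1}(p)&=A_i(p)-(1-\rho^2-\sqrt\mu)c_i-\mu b_ip^{(i)} .
\end{align*}
Let $Z=\sum_{i\le N}b_ie_i$. Since $\mu b_i^2=\sqrt\mu\,c_i\le c_i-c_{i+1}$, we have $\mu\|Z\|^2+c_{N+1}\le\mu$. Also $H_i(Z)=A_i(Z)-c_i$, and $A_i(Z)-c_i$ does not depend on $i$. Thus Lemma~\ref{lem:last} applies to $h=\max_{i\le N}H_i$, $A_{N+1}$, $c_{N+1}$ and $e_{N+1}$, with $R=\rho^N$. Take $f=\M\hat h+\frac m2\|\cdot\|^2$.

Let $h_i=\max_{l\le i}H_l$. Suppose that $|y^{(l)}|\le\tau$ for all $l\ge i$, and let $p=\prox_{h_i}(y)$. Then $p^{(i)}\le a_i+\tau$, and $p^{(l)}=y^{(l)}$ for $l>i$. Every later term of $\hat h$ is at most $A_{i+1}(p)+O(\tau)$ at $p$, whereas
\[
H_i(p)-A_{i+1}(p)\ge\big((1-\sqrt\mu)^2-\rho^2\big)c_i-O(\tau).
\]
The constants do not depend on $d$. By (F1), $\M\hat h\simeq\M h_i$ at $y$ if $\tau$ is small. Fix such a $\tau\le(1-\mu)R/2$.

Consider the run in which round $i$ is answered using $h_i$ in place of $\hat h$. Its queries in round $i$, and its final estimate when $i=N+1$, depend only on the seed and $e_1,\dots,e_{i-1}$. Each such point $y$ therefore has $\E(y^{(l)})^2\le1/(d-N)$ for $l\ge i$. For large $d$, with probability at least $1/2$ all these coordinates are at most $\tau$ in absolute value.

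On this event the run coincides with the run on $f$, and its error is at least $(1-\mu)R/2\ge\rho^N\|y_*\|/2$. Some fixed family $(e_i)$ thus gives mean-square error at least $\rho^{2N}\|y_*\|^2/8$. Let $N\to\infty$, and then $\rho\uparrow1-\sqrt\mu$.
\end{proof}

\subsection{A Harder Chain on a Cone}
We now lengthen the time that the chain takes by using the boundary of the domain. Let $\nu$ be the number of queries per round, and fix
\begin{gather*}
\delta=\tfrac14\,28^{-2\nu-2},\qquad K=2+6/\delta,\qquad\sigma=\delta/6,\\
\varepsilon=\delta/(4K),\qquad K'=K(1+\varepsilon)-\delta .
\end{gather*}
A parameter $\eta$ will be chosen from $\{28^{-1},\dots,28^{-\nu-1}\}$. Every choice satisfies $\delta\le\eta^2/4$ and $\varepsilon<\eta/2$. Define
\begin{gather*}
\mathcal K=\{t\in\R^K:\ t\ge0,\ t_2\le(1-\sigma)t_1\},\\
\zeta=\big((1-\sigma)^{-1},1,\dots,1\big)\in\mathcal K .
\end{gather*}
Points are written $y=(w,t)$, where $w$ collects the variables of earlier blocks. Let $G(w)$ be any finite convex function. We define the following functions of $(w,t)$:
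\begin{align*}
E_i&=\delta-(i-1)(1+\varepsilon)-t_i,\qquad 1\le i\le K,\\
\hat E&=\max\nolimits_{i\ge3}E_i,\qquad\xi=t_1-t_2-1-\varepsilon,\\
B&=-t_1+2\eta(G+t_1)+\tfrac\eta4(\xi+7\eta),\\
V&=-t_1+\eta(G+t_1)+\eta^2,\\
C&=-t_1+\eta(\hat E-E_2),\\
g^-&=\max\{G,\,-t_1,\,B,\,C,\,E_2,\,\hat E\},\\
g^+&=\max\{g^-,\,V,\,E_1\}.
\end{align*}
All of them are convex, and $E_2=-t_1+\delta+\xi$. Write $p^\pm=\prox_{g^\pm}(y)$. For $t\in\mathcal K$, set
\[
F(y)=\begin{cases}\M g^-(y),&\xi(p^-)\le-3\eta,\\ \M g^+(y),&\xi(p^-)>-3\eta.\end{cases}
\]

For $\delta=\varepsilon=0$, the terms $E_i$ play the role of $K$ links of the previous chain. Raising them by $\delta$ slows the descent, but $E_1$ could then be detected one round too early. We therefore keep the unraised term $-t_1$ where $t_1-t_2$ is small. The terms $B$ and $C$ make the switch continuously differentiable on $\mathcal K$. Since $B$ involves $t_2$, the first round of queries must avoid it. The term $V$ and the choice of $\eta$ ensure this, and that choice requires seeing the queries.

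\begin{lemma}\label{lem:block}
The following hold on the set $\{t\in\mathcal K\}$.
\begin{enumerate}
\item[(i)] $F$ is $C^1$, and at each point $F\simeq\M g^-$ or $F\simeq\M g^+$.
\item[(ii)] If $G(\prox_G(y))\ge0$, then $F\simeq\M G$ at $y$.
\item[(iii)] We have $\ip{\zeta}{t(p^+)}\ge0$. If $g^+(p^+)<-K'$, then $t_K(y)>\varepsilon$ and $F\simeq\M g^+$ at $y$.
\item[(iv)] If $M\ge0$ and $G(w)\le-M$, then $g^+(w,(M+1)\zeta)\le-M$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $y-p^\pm$ is a convex combination of subgradients of the active terms. All slopes in $t_i$ are at least $-1$, so
\begin{align}\label{eq:push}
t_i(p^\pm)\le t_i(y)+1 .
\end{align}
Suppose that $\xi(p^-)\le-3\eta$. Then $E_2<-t_1$ at $p^-$, so $E_2$ is inactive. Per unit weight, the terms $G$, $\hat E$, $-t_1$, $B$ and $C$ contribute $0$, $0$, $1$, $1-\frac52\eta$ and $1+\eta$ to $\xi(p^-)-\xi(y)$. On $\mathcal K$ we have $\xi(y)\ge-1-\varepsilon$, and $\frac52\eta+\varepsilon<3\eta$. Therefore
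\begin{align}\label{eq:key}
\xi(p^-)\le-3\eta\ \Longrightarrow\
\begin{cases}\xi(p^-)\ge\xi(y),\text{ and}\\ G\text{ or }\hat E\text{ is active at }p^-.\end{cases}
\end{align}
Next, consider any point where $G$ is active in $g^-$ and $\xi\ge-3\eta$. There $G\ge B$ gives $(1-2\eta)(G+t_1)\ge\eta^2$, so $V\le G$ and $E_1\le G$. Thus
\begin{align}\label{eq:ramp}
g^-=G\ \text{ and }\ \xi\ge-3\eta\ \Longrightarrow\ g^+=G .
\end{align}

(i) The map $y\mapsto p^-$ is continuous. By (F1), it suffices to show that $g^+=g^-$ at $p^-$ whenever $\xi(p^-)=-3\eta$. If $G$ is active, this is \eqref{eq:ramp}. Otherwise $\hat E\ge-t_1$ by \eqref{eq:key}, so $\hat E-E_2\ge3\eta-\delta\ge2\eta$ and $C\ge-t_1+2\eta^2$. Then $E_1\le C$ and $V\le\eta G+(1-\eta)C$.

(ii) Let $p=\prox_G(y)$, so that $t(p)=t(y)\in\mathcal K$. We have
\begin{align}\label{eq:B}
B\le2\eta G-(1-\tfrac94\eta)t_1-\tfrac\eta4t_2 .
\end{align}
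Hence $B\le G$ at $p$. Also $C\le-t_1+\eta t_2\le0$ there, and $E_i\le0$ for $i\ge2$. So $g^-(p)=G(p)$, and $p^-=p$ by (F1). If $\xi(p)>-3\eta$, then \eqref{eq:ramp} gives $g^+(p)=G(p)$ as well. In both cases (F1) proves the claim.

(iii) Every term of $g^+$ is nonincreasing in the direction $(0,\zeta)$, so $\ip{\zeta}{t(p^+)}\ge\ip{\zeta}{t(y)}\ge0$. Now let $g^+(p^+)<-K'$. From $E_K\le g^+$ and \eqref{eq:push} we get $t_K(y)>\varepsilon$. From $-t_1\le g^+$ we get $t_1(y)>K'-1>K-2=1/\sigma$. Hence $t_1(y)-t_2(y)>1$, that is, $\xi(y)>-\varepsilon>-3\eta$. By \eqref{eq:key}, $\xi(p^-)>-3\eta$.

(iv) At this point every $t_i$ is at least $M+1$, and $\hat E\le E_2$. Each term is then at most $-M$; for $B$, use \eqref{eq:B}.
\end{proof}

Say that $y$ \emph{reveals at most $i$ coordinates} if $F(y)$ and $\nabla F(y)$ can be computed from $(w,t_1,\dots,t_i)$, and $\nabla F(y)$ has no component along $t_l$ for $l>i$.

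\begin{lemma}\label{lem:hide}
Consider points with $t\in\mathcal K$.
\begin{enumerate}
\item[(i)] If $i\ge2$ and $t_i(y)\le\varepsilon$, then $y$ reveals at most $i$ coordinates.
\item[(ii)] Given $\nu$ pairs $(w,t_1)$ with $0\le t_1\le\varepsilon$, one can choose $\eta$ so that every $y$ extending one of these pairs reveals at most one coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Expand $\hat E$ in $g^\pm$, and delete the terms $E_l$ and $-t_1+\eta(E_l-E_2)$ for $l>i$. Let $p$ be the proximal point of $y$ for the remaining function. Then $t_i(p)\le1+\varepsilon$, and $t_l(p)=t_l(y)\ge0$ for $l>i$. Hence $E_l\le E_i$ at $p$. The deleted terms are thus dominated at $p$ by $E_i$ and $-t_1+\eta(E_i-E_2)$. Both were kept; for $i=2$ the latter is $-t_1$. By (F1), the deletion changes neither $p^\pm$ nor $\M g^\pm(y)$, which proves the claim.

(ii) Write $\tau=t_1(y)$, and note that $t_2(y)\le\tau\le\varepsilon$. Let $p^0$ be the proximal point of $y$ for $g^0=\max\{G,-t_1\}$. There is a weight $\theta\in[0,1]$, determined by $(w,\tau)$, such that
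\[
w(p^0)=\prox_{\theta G}(w),\qquad t_1(p^0)=\tau+1-\theta .
\]
The $\nu+1$ intervals $(\eta/4,7\eta)$ are disjoint. Choose $\eta$ so that its interval contains none of the $\nu$ weights. We shall use twice that, at a point sharing $t_2,\dots,t_K$ with $y$,
\begin{align}\label{eq:tail}
\hat E\le E_2,\qquad C\le-t_1 .
\end{align}

\emph{Case $\theta\ge7\eta$.} At $p^0$ we have $\xi\le-7\eta$, so $B\le g^0$ and $E_2\le-t_1$. With \eqref{eq:tail}, this gives $g^-=g^0$ at $p^0$. Hence $p^-=p^0$ and $F\simeq\M g^0$ at $y$.

\emph{Case $\theta\le\eta/4$.} The term $-t_1$ has positive weight, so it is active at $p^0$. By (F2),
\begin{align}\label{eq:deep}
G(\prox_{\theta'G}(w))\le\theta-1-\tau\qquad\text{for }\theta'\ge\theta .
\end{align}

We first show that $\xi(p^-)>-3\eta$. Suppose not. At $p^-$ we have $t_l\ge0$ for $l\ge3$, so \eqref{eq:push} gives $\hat E\le\delta-2(1+\varepsilon)<-t_1$. By \eqref{eq:key}, $G$ is active, and only $G$, $-t_1$, $B$ and $C$ carry weight. Let $\theta'$ be the weight of $G$ plus $2\eta$ times the weight of $B$. Then $w(p^-)=\prox_{\theta'G}(w)$, and
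\[
t_1(p^-)\le\tau+1-\theta',\qquad\xi(p^-)\ge-\theta'-\tfrac\eta2-\varepsilon .
\]
The second inequality forces $\theta'\ge2\eta>\theta$. Now \eqref{eq:deep} and the first inequality give $G<-t_1$ at $p^-$, a contradiction. Hence $F\simeq\M g^+$ at $y$.

Let $p$ be the proximal point of $y$ for $g^1=\max\{V,E_1\}$. We claim that $G+t_1\le-\frac34\eta$ at $p$. If $E_1\ge V$ at $p$, this follows from $\delta\le\eta^2/4$. Otherwise $w(p)=\prox_{\eta G}(w)$ and $t_1(p)=\tau+1-\eta$, and it follows from \eqref{eq:deep}. Also $\xi(p)\le0$. Therefore, at $p$,
\[
B-V\le-\tfrac34\eta^2+\tfrac74\eta^2-\eta^2=0 ,
\]
while $G\le-t_1\le E_1$ and $E_2\le E_1$. With \eqref{eq:tail}, this gives $g^+(p)=g^1(p)$, so $F\simeq\M g^1$ at $y$.

Both $g^0$ and $g^1$ depend only on $(w,t_1)$, which completes the proof.
\end{proof}

\subsection{Deterministic Algorithms Lose a Constant Factor}
\begin{theorem}\label{thm:det}
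For all $n,r\ge1$,
\[
\limsup_{\kappa\to\infty}c^{\rm det}_{n,r}(\kappa)\le1-28^{-4nr-6}.
\]
\end{theorem}
\begin{proof}
Let $\nu=nr$, and take $\kappa$ so large that
\[
\vartheta:=1-\sqrt\mu\,\big(K'+(1+\sqrt\mu)^2\|\zeta\|^2\big)>0 .
\]
Fix a deterministic algorithm and a number $N$ of phases, each of $K$ rounds. We first build $f$ for arbitrary choices of $\eta$, one per phase. We then make these choices, and select the coordinates, against the algorithm.

\emph{Step 1: joining the blocks.} After $j$ phases we have a convex function $h_j$, an affine function $A_j$ with gradient $-\mu Z_j$, a number $c_j>0$, and a function $f_j$ on $\mathcal K^j$. All functions are regarded as constant in the variables added later. Let
\[
U_j=\{y:\ h_j(p)<A_j(p)\text{ at }p=\prox_{h_j}(y)\}.
\]
We maintain two properties:
\begin{itemize}
\item[(P1)] $(h_j,A_j,Z_j,c_j)$ satisfies \eqref{eq:inv}.
\item[(P2)] $f_j$ is glued, and $f_j\simeq\M h_j$ on $U_j$.
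\end{itemize}
Start from $h_0=f_0=-\mu$, $A_0=0$, $Z_0=0$ and $c_0=\mu$.

Given stage $j$, add $K$ new variables $t$. Put $a=(\sqrt\mu\,c_j)^{1/2}$ and $b=a(\sqrt\kappa+1)\zeta$. Form $g^\pm$ and $F$ from $G(w)=a^{-2}(h_j-A_j)(aw)$. With $\hat y=(y+\mu Z_j)/a$, define
\begin{align*}
h_{j+1}(p)&=A_j(p)+a^2g^+(p/a),\\
f_{j+1}(y)&=f_j(y)+a^2(F-\M G)(\hat y),\\
A_{j+1}(p)&=A_j(p)-K'a^2-\mu\ip{b}{t(p)},\\
Z_{j+1}&=(Z_j,b),\\
c_{j+1}&=c_j-K'a^2-\mu\|b\|^2=\vartheta c_j .
\end{align*}
Since $G(Z_j/a)\le-\sqrt\kappa$, Lemma~\ref{lem:block}(iv) gives
\[
h_{j+1}(Z_{j+1})\le A_j(Z_j)-c_j=A_{j+1}(Z_{j+1})-c_{j+1}.
\]
The quantity $\mu\|Z_j\|^2+c_j$ decreases with $j$, so (P1) persists.

For any convex $g$, the function $A_j+a^2g(\cdot/a)$ has proximal point $a\prox_g(\hat y)$ at $y$. Its envelope is $a^2\M g(\hat y)$ plus an affine function of $y$ that does not depend on $g$. The choice $g=G$ recovers $h_j$. Note also that $t(\hat y)=t(y)/a\in\mathcal K$.

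By Lemma~\ref{lem:block}(i), $f_{j+1}$ is $C^1$. On $U_j$ it agrees to first order with the envelope of $A_j+a^2g^-(\cdot/a)$ or with that of $h_{j+1}$. By Lemma~\ref{lem:block}(ii),
\begin{align}\label{eq:frozen}
f_{j+1}\simeq f_j\quad\text{outside }U_j .
\end{align}
Hence $f_{j+1}$ is glued.

Let $y\in U_{j+1}$, and let $p^+=\prox_{g^+}(\hat y)$. Since $\ip{\zeta}{t(p^+)}\ge0$, we have $g^+(p^+)<-K'$. Lemma~\ref{lem:block}(iii) gives $t_K(y)>\varepsilon a$ and $F\simeq\M g^+$ at $\hat y$. If $y\notin U_j$, Lemma~\ref{lem:block}(ii) would give $p^+=\prox_G(\hat y)$, and then $g^+(p^+)\ge G(p^+)\ge0$, a contradiction. Thus
\begin{align}\label{eq:nest}
U_{j+1}\subseteq U_j\cap\{t_K>\varepsilon a\},
\end{align}
and (P2) persists.

\emph{Step 2: the objective.} Add one last nonnegative coordinate with unit vector $e$, and apply Lemma~\ref{lem:last} to stage $N$. Here $R=\vartheta^{N/2}$. Define
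\[
f=f_N+\M\hat h-\M h_N+\tfrac m2\|\cdot\|^2 .
\]
Outside $U_N$ we have $\M\hat h\simeq\M h_N$ by (F1), so $f\simeq f_N+\frac m2\|\cdot\|^2$. On $U_N$ we have $f\simeq\M\hat h+\frac m2\|\cdot\|^2$. Thus $f-\frac m2\|\cdot\|^2$ is glued.

The point $y_*$ of Lemma~\ref{lem:last} lies in $U_N$. Otherwise $P=\prox_{h_N}(y_*)$ and $h_N(P)\ge A_N(P)$, contrary to (P1). Hence $\nabla f(y_*)=0$.

\emph{Step 3: the adversary.} Index the coordinates of $\R^{D(D+1)}$ by pairs $(u,v)$ with $1\le u\le D$ and $0\le v\le D$. Give the algorithm the set
\[
\Omega=\{y\ge0:\ \|y\|\le1,\ y_{uv}\le(1-\sigma)y_{u0}\text{ for }v\ge1\}.
\]
It is compact and convex, and it has nonempty interior. The numbers $a$ and $R$ do not depend on the choices of $\eta$. Fix $\tau>0$ below $(1-\mu)R/2$ and below $\varepsilon a$ for every phase. Take
\[
D>(\nu NK+1)\tau^{-2}+NK+1 .
\]

In round $i$ of phase $j+1$, we look at the queries and assign to $t_i$ an unused coordinate that is at most $\tau$ at all queries made so far, including the current ones. For $i\ne2$ we take a coordinate $y_{u0}$. For $i=2$ we take a coordinate $y_{uv}$ with $v\ge1$ and the same $u$ as for $t_1$. Such a coordinate exists, because each point of $\Omega$ has at most $\tau^{-2}$ coordinates above $\tau$. These assignments ensure that $t(y)\in\mathcal K$ for all $y\in\Omega$.

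When $i=1$, we also choose $\eta$ by applying Lemma~\ref{lem:hide}(ii) to the rescaled queries $\hat y$. In every round we answer with the value and gradient of $f_{j+1}+\frac m2\|\cdot\|^2$. By Lemma~\ref{lem:hide}, the answers do not depend on assignments that have not yet been made.

Every query of the phase has $t_K\le\varepsilon a$. By \eqref{eq:nest}, it lies outside $U_{j+1},\dots,U_N$. By \eqref{eq:frozen} and Step~2, the answers agree with the final function $f$. After the last round, assign to $e$ an unused coordinate $y_{u0}$ at which the estimate $x$ is at most $\tau$.

Now $f\in S_\Omega(m,L)$ by Lemma~\ref{lem:glue}, and $y_*\in\Omega$ is its minimizer. Since $\ip{e}{y_*}=(1-\mu)R$,
\[
\|x-y_*\|\ge(1-\mu)R/2\ge\tfrac12\vartheta^{N/2}\|x_0-y_*\| .
\]

\emph{Step 4: the rate.} The last bound holds at time $rKN$ for every $N$. Hence $(\rho^{\rm det}_{n,r})^{2rK}\ge\vartheta$. Using $(1-\sigma)^{-2}\le1+\frac52\sigma$, we get
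\[
K'+\|\zeta\|^2\le2K-\tfrac34\delta+\tfrac5{12}\delta=2K-\tfrac13\delta .
\]
Thus $\limsup c^{\rm det}_{n,r}\le1-\delta/(6K)$. Finally $K\le7/\delta$, so $\delta/(6K)\ge\delta^2/42\ge28^{-4\nu-6}$.
\end{proof}

\subsection{Optimal Rates Under Delayed Feedback}
\begin{corollary}\label{cor:main}
Fix $r\ge1$. All limits are taken as $\kappa\to\infty$.
\begin{enumerate}
\item[(i)] If $n\ge2$, then $\lim c^{\rm ran}_{n,r}=1$, whereas
\[
\sqrt{1-1/n}\le\liminf c^{\rm det}_{n,r}\le\limsup c^{\rm det}_{n,r}<1 .
\]
\item[(ii)] If $n=1$, then $\liminf c^{\rm ran}_{1,r}\ge r/(r+1)$ and $\limsup c^{\rm det}_{1,r}<1$. For every integer $\nu\ge2$,
\[
\liminf c^{\rm det}_{1,r}\ge\frac{r\sqrt{1-1/\nu}}{r+\nu-1}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:all} and~\ref{thm:det}. For the lower bounds in (i), perform one step of the algorithm in Theorem~\ref{thm:upper} or Corollary~\ref{cor:grid} every $r$ time steps. For (ii), submit the $\nu$ queries of a step at consecutive times, with $\nu=2$ in the randomized case. A step then takes $r+\nu-1$ time steps.
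\end{proof}

Choosing $\nu$ of order $\sqrt r$ in (ii) shows that the deterministic loss is $O(r^{-1/2})$, although it is positive for every $r$.

\section{Numerical Example}\label{sec:example}
We evaluate the formulas for the data of \cite{li26}, namely $m=1$, $L=10$ and $r=2$. No simulation is involved. The benchmark is $(1-10^{-1/2})^{1/2}\approx0.827$, which equals the rate reported there. After rounding, \eqref{eq:u}--\eqref{eq:z} become
\begin{align*}
u_k&=q(y_{k-1})+0.577J_{k-1},\\
x_k&=\Pi_\Omega(0.991x_{k-1}-0.181x_{k-2}-0.191u_k),\\
z_k&=0.577z_{k-1}+0.423x_k .
\end{align*}
Theorems~\ref{thm:upper} and~\ref{thm:all} place $\rho^{\rm ran}_{2,2}(10)$ between approximately $0.827$ and $0.872$. For $\kappa=10^4$ the two bounds are $0.99499$ and $0.99504$. The deterministic two-query algorithm of Corollary~\ref{cor:grid} has the guarantee $0.99648$ in that case.

\section{Conclusion}\label{sec:concl}
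For objectives that are regular and available only on the feasible set, two gradients per step, one of them at a random point, recover the optimal unconstrained rate to leading order in $1/\sqrt\kappa$. No deterministic algorithm with a fixed number of queries per step does so in all dimensions, whatever the fixed delay. Three questions remain open: whether a randomized algorithm can reach the constant $1$ with one query per step, what the optimal deterministic constants are, and what the optimal randomized rate is at fixed $\kappa$.

\end{document}
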